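# Searcher Competition with Two-Pool Bundles: Parity Decides the Validator's Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the amount of searcher competition determines the validator's share of a large block when every bundle uses two pools. We work in the cooperative model of Mamageishvili, Schlegel, Sudakov and Sui, with a passive validator, bundles of unit value and one bundle per searcher. Each pair among $m$ pools carries a bundle independently with probability $c/m$. For every fixed $c>0$ we determine, up to $o(m)$, the validator's smallest revenue in the core and its VCG revenue. For $c\le \mathrm e$ both obey a law of large numbers. For $c>\mathrm e$ neither does, although the block value does. Each revenue then has two distinct limiting values of probability $1/2$, and the parity of one set of pools selects between them. When the probability of a bundle is $\gamma\log m/m$ with $1/2<\gamma<1$, the probability that every core allocation gives the whole block to the validator tends to $1/2$.

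## 1 Introduction

The value of a block is created by searchers, who find profitable bundles, and by a validator, who alone can publish them. Mamageishvili, Schlegel, Sudakov and Sui [16] use the core of the resulting cooperative game to predict how this value is divided. If block value is submodular, the best core allocation for the searchers pays each its marginal contribution, which is also its Vickrey–Clarke–Groves (VCG) payoff. In the stochastic model of [16], bundles have unit value and clash when they target the same opportunity. Each opportunity is then a separate market, and the validator's share is an average over these markets.

An on-chain arbitrage, however, buys in one pool and sells in another. It can clash with two bundles that do not clash with each other. In this paper we keep unit values and independent discovery, and let each bundle use two pools. We ask whether the level of competition still determines the validator's share in a large market.

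Our main result (Proposition 2) answers this when there are $m$ pools and each pair of pools carries one searcher's bundle independently with probability $c/m$. The answer is yes for $c\le\mathrm e$ and no for $c>\mathrm e$. Above $\mathrm e$ the market is in one of two states, each with limiting probability $1/2$. The block has asymptotically the same value in both, but is divided differently. We give exact formulas for both states. Evaluated numerically at $c=3$, they give the following shares of the block for the searchers.

| State | Best core allocation | VCG |
|---|---|---|
| odd | about 5% | about 6% |
| even | about 15% | about 53% |

Consequently, for $c>\mathrm e$, one additional random searcher has a probability bounded away from zero of lowering the validator's smallest core revenue by a constant fraction of the block (Corollary 1).

The game is not submodular, so marginal contributions no longer describe the core. We show that the searchers' best total payoff is asymptotically half the size of a largest antichain in a random partial order. We then compute this size by solving a distributional recursion exactly.

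Finally, we study when the core shrinks to the allocation that gives everything to the validator. With about $\gamma\log m$ bundles per pool, the limiting probability of this event is $0$ for $\gamma<1/2$, one half for $1/2<\gamma<1$, and $1$ for $\gamma>1$ (Proposition 3).

### 1.1 Glossary of Terms

1. **Pool:** A trading venue that at most one bundle in a block can use.
2. **Essential edge:** An edge that belongs to every maximum matching of a graph.
3. **Leaf removal:** Repeatedly deleting a vertex of degree one together with its neighbor.
4. **Residue:** The graph on the non-isolated vertices left by leaf removal. Its usual name is the Karp–Sipser core, but we reserve the word core for the game.
5. **Width:** The largest size of an antichain in an acyclic digraph, that is, of a set of nodes no two of which are joined by a directed path. By Dilworth's theorem [7], the nodes can be covered by this many directed paths, which may overlap.

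### 1.2 Related Literature

The game comes from [16], where it is also shown that the validator takes everything once each opportunity is found by logarithmically many searchers on average. Sarenche and Liu [17] study heterogeneous searchers competing for the same opportunity. The gap between VCG and the core under complementarities, and the possibility that entry lowers revenue, are familiar from package auctions [3, 6]. Minimum core revenue serves as a benchmark in [12]. The optimal value of random combinatorial auctions is studied by physics methods in [10].

The closest mathematical result is due to Enriquez, Liu, Ménard and Perchet [8, Corollary 1.2]. They prove a law of large numbers for the number of essential edges, under a uniqueness condition that for our graphs means $c\le\mathrm e$. Our VCG formula for $c\le\mathrm e$ is therefore theirs. They conjecture an extension in expectation beyond that condition. For Erdős–Rényi graphs with $c>\mathrm e$ we find the full limit law, which is not a constant. To our knowledge the formula for the core is new for every $c$.

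A two-point law above $\mathrm e$ was proved for the frozen variables of a random matrix over $\mathbb F_2$ in [5], and bimodality was observed for matchings in directed networks in [14].

We use the theory of leaf removal [2, 15] and two theorems on random graphs of minimum degree two [4, 9]. Our edge labels are the warning propagation messages, which also appear in [5]. Bounding a tree recursion by its extreme boundary conditions is a standard method [1, 11]. We solve our recursion by the classical Wiener–Hopf device of separating positive and negative Fourier coefficients.

## 2 Examples and Model

### 2.1 Examples

We draw pools as vertices and searchers as edges, so that a block is a matching.

First take a path with three edges. Each outer searcher has marginal contribution $1$, so VCG pays them $2$ in total. In the core they get at most $1$ together, since the validator can build a block with the middle searcher alone.

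Next take a cycle $z_1,\dots,z_n$ and attach a path $z_ih_i\ell_i$ at each $z_i$. If $n$ is odd, no edge is essential and the validator gets everything. If $n$ is even, all $n$ edges $h_i\ell_i$ are essential. VCG then pays the searchers $n$, and their best core allocation pays them $n/2$. We will see that a random market with $c>\mathrm e$ contains a structure that acts like this cycle.

### 2.2 Model

Let $G$ be a graph on $m$ pools, with edge set $\mathcal S$. A set of searchers $J\subseteq\mathcal S$ together with the validator has value $\nu(J)$, the size of a largest matching in $J$. Coalitions without the validator have value $0$.

We describe an allocation by the searchers' payoffs $x=(x_f)_{f\in\mathcal S}$ and write $x(J)=\sum_{f\in J}x_f$. The validator receives $\nu(G)-x(\mathcal S)$. The allocation is in the **core** if $x\ge0$ and

$$x(J)\le\nu(G)-\nu(G-J)\qquad\text{for all }J\subseteq\mathcal S.\tag{1}$$

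Let $W$ be the maximum of $x(\mathcal S)$ over the core. Let $U$ be the number of essential edges, which is the sum of the searchers' marginal contributions. The validator's smallest core revenue is $\nu(G)-W$, and its VCG revenue is $\nu(G)-U$.

Fix a maximum matching $M$. An *alternating path* is a path whose edges lie alternately in and outside $M$, with the first and last in $M$.

**Lemma 1.** *A vector $x\ge0$ is in the core if and only if it vanishes on inessential edges and $x(P)\le1$ for every alternating path $P$.*

*Proof.* By (1), a core vector vanishes on inessential edges. The matching $M\triangle P$ has size $\nu(G)-1$ and avoids $M\cap P$, so (1) also gives $x(P)\le1$.

Conversely, given $J$, let $M'$ be a maximum matching of $G-J$. Then $x(J)\le x(M\setminus M')$. No component of $M\triangle M'$ has more edges from $M'$ than from $M$. A component with equally many contains no essential edge. The remaining components are alternating paths, and there are $|M|-|M'|$ of them. This gives (1). ∎

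In particular, the core is the single point $x=0$ exactly when $U=0$.

## 3 Analysis

### 3.1 Essential Searchers

Let leaf removal delete the *pairs* $\ell_1h_1,\ell_2h_2,\dots$ in this order, where $\ell_i$ is the leaf. It leaves a set $I$ of isolated vertices and the residue $R$, which has minimum degree at least two. Put $H=\{h_1,h_2,\dots\}$.

All neighbors of $\ell_i$ lie in $\{h_1,\dots,h_i\}$, and every edge outside $R$ meets $H$. Hence $\nu(G)=|H|+\nu(R)$. From now on $M$ consists of the pairs and a maximum matching of $R$.

An *escape path* has the form $\ell_{i_1}h_{i_1}\ell_{i_2}h_{i_2}\cdots\ell_{i_n}h_{i_n}z$ with $z\in I\cup R$. Its indices necessarily increase. We say that its first pair *reaches* $z$. Let $\mathcal F$ be the set of pairs that reach no vertex, and let $\mathcal C$ be the set of pairs that reach $R$ but not $I$. We call the orientation $(\ell_i,h_i)$ *upward* and $(h_i,\ell_i)$ *downward*.

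To recognize these sets, we give each arc $(u,v)$, meaning an ordered pair of adjacent vertices, a label in $\{0,1,*\}$. The *inputs* of $(u,v)$ are the arcs $(w,u)$ with $w\ne v$. All labels start as $*$. In each round an arc gets label $1$ if all its inputs have label $0$, label $0$ if some input has label $1$, and label $*$ otherwise. By induction, a label $0$ or $1$ never changes. Let $\mu(u,v)$ be the final label.

**Lemma 2.**

*(a) A pair is essential if and only if it reaches neither $I$ nor a vertex missed by some maximum matching of $R$. Every other essential edge is an essential edge of $R$.*

*(b) The edges whose two labels are $\{1,1\}$, $\{1,*\}$ and $\{*,*\}$ are those of $\mathcal F$, $\mathcal C$ and $R$, respectively. Moreover $\mu(\ell_i,h_i)=1$ for all $i$.*

*(c) Suppose an alternating path begins and ends with edges of $\mathcal F\cup\mathcal C$. Its $M$-edges are, in order, upward pairs, edges of $R$, and downward pairs, where each part may be empty. All these pairs lie in $\mathcal F\cup\mathcal C$. They lie in $\mathcal C$ if the middle part is nonempty.*

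*Proof.* (a) If a pair reaches such a vertex $z$, choose the maximum matching of $R$ so that $z$ is uncovered, and switch along the escape path. The result is a maximum matching without the pair.

Conversely, since $\nu(G)=|H|+\nu(R)$, every maximum matching matches all of $H$ to vertices outside $H$ and restricts to a maximum matching of $R$. Suppose it omits $\ell_ih_i$. Then it matches $h_i$ to a vertex of $I\cup R$, or to some $\ell_j$ with $j>i$, in which case it omits $\ell_jh_j$ too. Iterating gives the required escape path. The second claim holds because the pairs can be combined with any maximum matching of $R$.

(b) Induction on $i$ gives $\mu(\ell_i,h_i)=1$ and $\mu(h_i,w)=0$ for $w\ne\ell_i$. So an edge outside $R$ that is not a pair carries a $0$. No arc inside $R$ ever changes its label, because it has an input inside $R$ and its inputs from $H$ are never $1$.

For a neighbor $z\neq \ell_i$ of $h_i$, the label $\mu(z,h_i)$ is therefore $1$ if $z\in I$, $*$ if $z\in R$, and $0$ if $z\in H$. If $z=\ell_j$ with $j>i$, it is $1-\mu(h_j,\ell_j)$, where $1-*=*$. By downward induction, $\mu(h_i,\ell_i)$ is $0$ if the pair reaches $I$, $*$ if the pair is in $\mathcal C$, and $1$ if it is in $\mathcal F$.

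(c) A downward pair can be followed only by a downward pair of smaller index. By reversal, an upward pair can be preceded only by an upward pair of smaller index. This gives the order. Whatever is reached by a pair on the path is also reached by the first or the last pair, so no pair on the path reaches $I$. If the middle part is nonempty, all of them reach $R$. ∎

### 3.2 Core Allocations from Antichains

Define a digraph $\mathcal P$ whose nodes are both orientations of the edges in $\mathcal F\cup\mathcal C$. It has a *link* from $(u,u')$ to $(w,w')$ if $w$ is a neighbor of $u'$ other than $u$. Its directed paths trace non-backtracking alternating walks in $G$.

Let $\mathcal C^\uparrow$ and $\mathcal C^\downarrow$ be the upward and downward orientations of the edges in $\mathcal C$. As in Lemma 2(c), successors of nodes in $\mathcal C^\downarrow$ lie in $\mathcal C^\downarrow$, and predecessors of nodes in $\mathcal C^\uparrow$ lie in $\mathcal C^\uparrow$. We use three related digraphs:

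- $\mathcal D_0$ is the part of $\mathcal P$ induced by the orientations of $\mathcal F$.
- $\mathcal D_1$ is the part induced by these nodes together with $\mathcal C^\downarrow$.
- $\mathcal P^+$ is $\mathcal P$ with a link added from every node of $\mathcal C^\uparrow$ to every node of $\mathcal C^\downarrow$.

All are acyclic: links go forward if we list the upward nodes by increasing index and then the downward nodes by decreasing index.

A directed path of $\mathcal P^+$ with both ends in $\mathcal D_j$ stays in $\mathcal D_j$. So antichains of $\mathcal D_j$ are antichains of $\mathcal P^+$. An antichain of $\mathcal P^+$ avoids $\mathcal C^\uparrow$ or $\mathcal C^\downarrow$, and reversing all orientations exchanges these two cases. Thus

$$\operatorname{width}(\mathcal P^+)=\operatorname{width}(\mathcal D_1).\tag{2}$$

**Lemma 3.** *If $N$ edges of $\mathcal C$ are inessential, then $2W\ge\operatorname{width}(\mathcal D_0)$ and $2W\ge\operatorname{width}(\mathcal D_1)-N$.*

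*Proof.* Take a largest antichain of $\mathcal D_j$. Pay each essential edge $1/2$ for each of its orientations in the antichain. All edges of $\mathcal F$ are essential, so the total is as claimed.

Shorten any alternating path with positive payoff until it begins and ends with paid edges. By Lemma 2(c), its pairs form a directed path of $\mathcal P^+$ when read in either direction. Each of these two directed paths meets the antichain at most once, so the payoff is at most $1$. Lemma 1 applies. ∎

### 3.3 Computing the Width

For $0<\lambda\le1$, $s>0$ and real $t$, let $y=y(t)\in(0,1]$ solve

$$y\,\mathrm e^{-y}=\lambda\,\mathrm e^{-\lambda-2s(1-\cos t)}.\tag{3}$$

Write $\langle\cdot\rangle$ for the average over $t\in[0,\pi]$. Since $y\le\lambda$, and $y$ is continuous and nonincreasing in $s$, there is exactly one $s$ with

$$\log s=\langle\log y\rangle.\tag{4}$$

For this $s$, define

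$$\Phi(\lambda)=s\,\bigl(1+\langle\cos t\,\log y\rangle\bigr).\tag{5}$$

In the *Poisson directed tree* with parameter $\lambda$, every node has independent Poisson$(\lambda)$ numbers of in-children and out-children. In-children link to the node, and the node links to its out-children. *Local convergence* of finite random graphs will mean that the empirical distribution of balls of each fixed radius converges in probability.

**Proposition 1.** *Let finite random acyclic digraphs $D_m$ converge locally to the Poisson directed tree with parameter $\lambda\in(0,1]$. Then $\operatorname{width}(D_m)/|D_m|\to\Phi(\lambda)/\lambda$ in probability. Moreover $\Phi(\lambda)<\lambda$, and $\Phi$ is strictly increasing on $(0,1)$.*

*Proof.* **Step 1: a recursion.** Consider assignments $\sigma$ of states $-1,0,1$ to the nodes such that every link $u\to v$ has $\sigma(u)=-1$ or $\sigma(v)=1$. The nodes in state $0$ form an antichain. Every antichain arises this way: give state $1$ to the other nodes reachable from it, and $-1$ to the rest.

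The pointwise minimum and maximum of two such assignments are again feasible, and together they have as many zeros as the original two. So among the assignments with the most zeros there is a least one, $\sigma^*$.

Let $o$ be a node whose ball of radius $r+1$ is a tree. Fix $\sigma^*$ outside the ball of radius $r$. For $v$ inside, let $A_v$ be the loss in the optimal number of zeros in the subtrees of its in-children when $\sigma(v)\ne1$. Let $B_v$ be the corresponding loss for its out-children when $\sigma(v)\ne-1$. Infeasibility counts as infinite loss. At depth $r$ the values are $0$ or $\infty$, according to the fixed states outside. Since $\sigma^*$ is feasible, $A_v$ and $B_v$ are never both infinite.

Up to a common constant, the states $-1,0,1$ at $v$ score $-A_v$, $1-A_v-B_v$ and $-B_v$. With $\psi(A,B)=(\max(A,1)-B)^+$, this gives

$$A_v=\sum_{u\text{ in-child of }v}\psi(A_u,B_u),\qquad B_v=\sum_{u\text{ out-child of }v}\psi(B_u,A_u).\tag{6}$$

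The state $\sigma^*(o)$ is the least state of highest score. Hence $\sigma^*(o)=0$ if and only if $B_o=0$ and $A_o\le1$.

The recursion preserves the order in which $A$ increases and $B$ decreases. So $(A_o,B_o)$ lies between the values obtained by putting $(0,\infty)$ or $(\infty,0)$ at all nodes of depth $r$. Both extreme values are monotone in $r$.

In the Poisson directed tree, almost surely only finitely many nodes lie on directed paths to or from any given node, because $\lambda\le1$. By (6), their number bounds both extreme values for large $r$. So both sequences are eventually constant. Each limit is a pair of independent finite random variables that satisfies (6) in distribution.

**Step 2: solving the recursion.** Let $(A,B)$ be any such pair. Put $q=\Pr[A=B=0]$, which is positive, and $s=\lambda q$. For $\zeta=\mathrm e^{it}$ define

$$L=\lambda\bigl(\mathbb E\,\zeta^{\psi(A,B)}+\mathbb E\,\zeta^{-\psi(B,A)}-2\bigr),\qquad y=\lambda\,\mathbb E\,\zeta^{A-B}.$$

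The sums in (6) are independent and compound Poisson, so $y=\lambda\mathrm e^L$. We also have $\psi(A,B)=(A-B)^++\mathbf 1_{A=B=0}$ and $\zeta^{(A-B)^+}+\zeta^{-(B-A)^+}=1+\zeta^{A-B}$. Therefore

$$L=y-\lambda-2s(1-\cos t).$$

So $y$ satisfies (3), and $0<|y|\le1$. If $y$ has argument $\varphi\in(-\pi,\pi]$, then $y\mathrm e^{-y}$ has argument $\varphi-|y|\sin\varphi\in(-\pi,\pi]$, which vanishes only for $\varphi=0$. Thus $y$ is the real solution of (3), and $L=\log(y/\lambda)$.

By its definition, $L$ has constant Fourier coefficient $\log\Pr[A=0]+\log\Pr[B=0]=\log q$. This is equation (4). Hence $s$ and $L$ are determined by $\lambda$. The positive and negative Fourier coefficients of $L$ determine the laws of $\psi(A,B)$ and $\psi(B,A)$, and so those of $A$ and $B$.

The two extreme limits of Step 1 thus have the same law. As they are ordered, they agree almost surely. So whether $\sigma^*(o)=0$ is determined by the ball of radius $r$, except with a probability that tends to zero as $r\to\infty$. By local convergence, $\operatorname{width}(D_m)/|D_m|\to\Pr[B=0,\ A\le1]$.

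The coefficient of $\zeta$ in $L$ is $\lambda\Pr[\psi(A,B)=1]=\Pr[A=1]/\Pr[A=0]$. It also equals $\langle\cos t\,\log y\rangle$. Therefore

$$\Pr[B=0,\ A\le1]=q\bigl(1+\langle\cos t\,\log y\rangle\bigr)=\Phi(\lambda)/\lambda.$$

This is less than $1$, since $B\geq 1$ whenever the root has a childless out-child.

**Step 3: monotonicity.** For $\lambda<1$ we have $y<1$, and $s$ is smooth by the implicit function theorem. Let primes denote total derivatives with respect to $\log\lambda-\lambda$, which increases with $\lambda$. Put $\rho=1/(1-y)$. From (3) and (4),

$$(\log y)'=\rho\,\bigl(1-2s'(1-\cos t)\bigr),\qquad \partial_t\log y=-2s\rho\sin t,\qquad s'=s\langle(\log y)'\rangle.$$

Integration by parts gives $\langle\cos t\,\log y\rangle=2s\langle\rho\sin^2t\rangle$. Hence

$$\Phi'=s\langle(1+\cos t)(\log y)'\rangle+2ss'\langle\rho\sin^2t\rangle=s\langle\rho\,(1+\cos t)\rangle>0.\qquad∎$$

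## 4 Stochastic Model

Now let $G=G(m,p)$, so that each pair of pools carries a bundle independently with probability $p$. Until Section 4.4, $p=c/m$ for a fixed $c>0$. We abbreviate "with probability tending to one" to whp, and write $o_P(m)$ for a quantity whose ratio to $m$ tends to zero in probability.

Let $a$ and $b$ be the smallest and largest solutions of $z=c\exp(-c\,\mathrm e^{-z})$. Then $b=c\,\mathrm e^{-a}$ and $a=c\,\mathrm e^{-b}$, and $a=b$ if and only if $c\le\mathrm e$ [15]. In that case $a\le1$. For $c>\mathrm e$, put $\theta=b-a$. Since $b/a=\mathrm e^\theta$,

$$a=\frac{\theta}{\mathrm e^\theta-1},\qquad b=\frac{\theta}{1-\mathrm e^{-\theta}},\qquad ab=\Bigl(\frac{\theta}{2\sinh(\theta/2)}\Bigr)^2<1.\tag{7}$$

Let $K=K(G)$ be the residue without those of its components that are cycles, and let $|K|$ be its number of vertices.

**Proposition 2.** *Fix $c>0$ and let $G=G(m,c/m)$. Put $\Lambda=a^2$ if $|K|$ is odd and $\Lambda=ab$ if $|K|$ is even. Then*

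$$W=\frac{\Phi(\Lambda)}{2c}\,m+o_P(m),\qquad U=\frac{2\Lambda-a^2}{2c}\,m+o_P(m).$$

*For $c\le\mathrm e$ the two values of $\Lambda$ coincide. For $c>\mathrm e$ each has probability tending to $1/2$, and both coefficients of $m$ are strictly larger in the even case.*

The proof uses three known facts.

**(F1)** Seen from a uniformly random arc, $G$ converges locally to the unimodular tree $\mathbb T$ formed by joining the roots of two independent Poisson$(c)$ Galton–Watson trees [13]. Also, for all $r$ and $\varepsilon>0$ there is $\delta>0$ such that, whp, every set of at most $\delta m$ vertices has at most $\varepsilon m$ edges within distance $r$.

**(F2)** By [2, 15], $\nu(G)/m\to1-(a+b+ab)/(2c)$ in probability. For $c>\mathrm e$, the residue has $\theta^2m/(2c)+o_P(m)$ edges and $km+o_P(m)$ vertices, where $k=\theta(1-a)/c$ satisfies $0<k<\theta^2/(2c)$. For any $p$, given its vertex set and number of edges, the residue is uniform among graphs of minimum degree at least two.

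**(F3)** Frieze and Pittel [9] consider a uniform graph of minimum degree at least two, whose average degree is bounded and bounded away from $2$. Whp it has a matching that misses one vertex on each isolated odd cycle and at most one other vertex. So for $c>\mathrm e$, whp $K$ has a matching that misses at most one vertex.

The conclusion of (F3) also holds for $G(m+1,c/m)$, for $G(m+2,c/m)$, and for $G$ with a uniformly random edge added or deleted. Each of these is within total variation distance $o(1)$ of $G(n,c/n)$, where $n$ is its number of vertices.

### 4.1 Local Structure

The labels are defined on $\mathbb T$ as well. We say that a vertex *emits* the label of the arc to its parent, treating the ends of the root edge as each other's parents. The emitted label depends only on the subtree of the vertex.

Let $a_\tau$ and $b_\tau$ be the mean numbers of children that, after $\tau$ rounds, emit $1$ and emit a label other than $0$. Then $a_0=0$, $b_0=c$, $a_{\tau+1}=c\,\mathrm e^{-b_\tau}$ and $b_{\tau+1}=c\,\mathrm e^{-a_\tau}$. So $a_\tau\uparrow a$ and $b_\tau\downarrow b$. The numbers of children that finally emit $1$, $*$ and $0$ are independent Poisson variables with means $a$, $b-a$ and $c-b$.

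Let $c>\mathrm e$, and call children that emit $*$ *star children*. Starting from a vertex that emits $*$, they form a Galton–Watson tree with offspring law Poisson$(\theta)$ conditioned to be positive. We call it a *star tree*.

The *cascade* from such a vertex $u$ is the following exploration. If $u$ has at least two star children, stop. If it has exactly one, continue from every star child of that child. By (7) this is a branching process of mean $ab<1$, so it is almost surely finite.

**Lemma 4.** *The graph $G$ with its final labels converges locally to $\mathbb T$ with its final labels.*

*Proof.* Labels after $\tau$ rounds are local functions. It suffices to show that the fraction of arcs that change later vanishes in probability, as $m\to\infty$ and then $\tau\to\infty$. For $c\le\mathrm e$ this follows from $b_\tau-a_\tau\to0$.

Let $c>\mathrm e$. Call an edge *doubly starred* if both its labels are $*$. A *certificate* for an arc labeled $*$ is a finite tree of arcs labeled $*$, directed toward that arc and including it, with the following property: each of its arcs lies on a doubly starred edge or has all its inputs labeled $*$ in the certificate.

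In $\mathbb T$, a root arc with $\mu(u,v)=*$ almost surely has a certificate:

- If $\mu(v,u)=*$, take the arc alone.
- If $\mu(v,u)=0$, run the cascade from $u$. Each vertex where it stops receives $0$ from its parent and has at least two star children, so its edges to them are doubly starred.
- If $\mu(v,u)=1$, every star child of $u$ receives $0$. Run the cascade from each of them.

Fix $\varepsilon>0$. Choose $r$ so that the root arc is labeled $*$ without a certificate within distance $r$ with probability at most $\varepsilon$. For large $\tau$, the labels within distance $r+1$ are final after $\tau$ rounds with probability at least $1-\varepsilon$.

In $G$, there are $(b_\tau-a_\tau)^2m/(2c)+o_P(m)$ doubly starred edges after $\tau$ rounds, and they include all edges of $R$. By (F2) and (F1), if $\tau$ is large, whp at most $\varepsilon m$ edges lie within distance $r+1$ of one that is not in $R$.

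So all but $O(\varepsilon m)$ of the arcs labeled $*$ after $\tau$ rounds have, at that time, a certificate whose doubly starred edges are in $R$. These edges keep their labels. By induction toward the root, so does every arc of the certificate. ∎

Call an edge of $\mathcal F\cup\mathcal C$ *$r$-tame* if its ball of radius $2r+2$ is a tree and every directed path of $\mathcal P$ through one of its orientations has at most $r$ nodes.

**Lemma 5.** *Put $\lambda_0=a^2$ and $\lambda_1=ab$. The digraph $\mathcal D_j$ has $\lambda_jm/c+o_P(m)$ nodes and converges locally to the Poisson directed tree with parameter $\lambda_j$. For every $\varepsilon>0$ there is $r$ such that, whp, all but $\varepsilon m$ edges of $\mathcal F\cup\mathcal C$ are $r$-tame.*

*Proof.* By Lemmas 2(b) and 4, we may work in $\mathbb T$. Call a rooted tree a *head* if its root emits $1$. Call it a *tail* if its root emits $1$ when $j=0$, or a label other than $0$ when $j=1$. The root arc $(u,u')$ is a node of $\mathcal D_j$ exactly when the side of $u$ is a tail and the side of $u'$ is a head. This has probability $\lambda_j/c^2$, which gives the number of nodes. Condition on this event.

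The successors of $(u,u')$ are the arcs $(w,w')$ such that $w$ is a child of $u'$, $w'$ is a child of $w$, the subtree of $w'$ is a head, and the rest of the subtree of $w$ is a tail. The label $\mu(u',w)$ does not affect this test, since it is $0$ when $j=0$ and is not $1$ when $j=1$. Each $w$ has at most one such child $w'$.

In an unconditioned tree, the number of such children $w$ is Poisson with mean $c\cdot c\cdot\lambda_j/c^2=\lambda_j$, and each carries an independent head and tail. Conditioning on a head at $u'$ just discards the children that do not emit $0$. Every such $w$ emits $0$, so this distribution is unchanged.

Similarly, predecessors $(w,w')$ arise from a child $w'$ of $u$ and a child $w$ of $w'$, where the subtree of $w$ is a tail and the rest of the subtree of $w'$ is a head. Here $\mu(u,w')=0$ has no effect. Such a $w'$ emits $0$ when $j=0$ and does not emit $1$ when $j=1$, so conditioning on a tail at $u$ discards none of them. The number of predecessors is therefore an independent Poisson$(\lambda_j)$ variable. Repeating the argument with the new heads and tails gives the Poisson directed tree.

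Since $\lambda_1\le1$, unimodularity shows that $\mathcal D_1$ almost surely has no infinite directed path in $\mathbb T$, in either direction. No link of $\mathcal P$ leaves $\mathcal D_1$, a local property inherited from $G$. The other nodes of $\mathcal P$ are reversals of nodes of $\mathcal D_1$. So $\mathcal P$ has no infinite directed path either. By König's lemma, the directed paths through the root edge have bounded length, which gives the last claim. ∎

### 4.2 Parity

If $|K|$ is odd, call a vertex $z\in K$ *bad* if $K-z$ has no perfect matching. If $|K|$ is even, call a set $\{z,z'\}$ of two of its vertices *bad* if $K-z-z'$ has no perfect matching.

**Lemma 6.** *Let $c>\mathrm e$.*

*(a) The graph $R\setminus K$ has $o_P(m)$ vertices, and $R$ has $o_P(m)$ essential edges.*

*(b) There are $o_P(m)$ bad vertices when $|K|$ is odd, and $o_P(m^2)$ bad sets when $|K|$ is even.*

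*(c) The probability that $|K|$ is even tends to $1/2$.*

*Proof.* (a) By Lemmas 2(b) and 4, the residue seen from one of its edges converges locally to two independent star trees joined by that edge. A star tree almost surely has a vertex of degree at least three. This proves the first claim.

Delete the root edge in this limit. Leaf removal then follows the two cascades, which are finite. It creates no isolated vertex. Every surviving vertex that lost an edge keeps an intact star tree, which contains a vertex of degree at least three. All of this is witnessed in a finite ball.

Thus, for all but $o_P(m)$ edges $f$ of $R$, the vertices of $K$ split into those of $K(G-f)$ and those of some leaf removal pairs of $K-f$. By (F3), for all but $o_P(m)$ edges $f$, the graph $K(G-f)$ has a matching that misses at most one vertex. Adding the pairs gives a maximum matching of $K$ that avoids $f$.

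(b) Joining a new vertex to two vertices of $K$ keeps the leaf removal sequence valid and adds that vertex to $K$.

Extend $G$ to $G(m+1,p)$. The new vertex has any prescribed neighborhood of size two with probability $\Theta(m^{-2})$. If $|K|$ is odd and both neighbors are bad, the enlarged $K$ has even order and no perfect matching. By (F3) this has probability $o(1)$. So the expected number of two-element sets of bad vertices is $o(m^2)$, which proves the first claim.

If $|K|$ is even, view the bad sets as the edges of a graph $\Gamma$, and extend $G$ to $G(m+2,p)$. Let $u_1v_1u_2v_2$ be a four-cycle of $\Gamma$. With probability $\Theta(m^{-4})$, the new vertices have neighborhoods $\{u_1,u_2\}$ and $\{v_1,v_2\}$. The enlarged $K$ then has even order and no perfect matching. So $\Gamma$ has $o_P(m^4)$ four-cycles. By the Cauchy–Schwarz inequality, it has $o_P(m^2)$ edges.

(c) Let $X$ count the isolated vertices of $G$. Let $Y$ count the vertices $z$ of degree two whose neighbors both lie in $K(G-z)$. Joining an isolated vertex to two vertices of $K$ creates such a vertex and flips the parity of $|K|$. Deleting the two edges reverses the operation. Hence

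$$\mathbb E\bigl[Y\,\mathbf 1_{|K|\text{ even}}\bigr]=\Bigl(\frac p{1-p}\Bigr)^2\,\mathbb E\Bigl[X\binom{|K|}2\mathbf 1_{|K|\text{ odd}}\Bigr],\tag{8}$$

and the same holds with the parities exchanged.

Define $Y'\geq Y$ like $Y$, with $R$ in place of $K$. The same counting and (a) give $\mathbb E[Y'-Y]=o(m)$. A vertex of degree two counts toward $Y'$ exactly when it lies in $R$ and both its neighbors have degree at least three in $R$. By Lemma 4, $Y'/m$ converges in probability to a constant $\alpha$, and so does $Y/m$.

We also have $X/m\to\mathrm e^{-c}$ and $|K|/m\to k$ in probability, and all these ratios are bounded. With $\alpha'=c^2\mathrm e^{-c}k^2/2>0$, (8) gives

$$\alpha\Pr[\text{even}]=\alpha'\Pr[\text{odd}]+o(1),\qquad\alpha\Pr[\text{odd}]=\alpha'\Pr[\text{even}]+o(1).$$

Adding these shows $\alpha=\alpha'$, and the claim follows. ∎

### 4.3 The Division of the Block

*Proof of Proposition 2.* Fix $\varepsilon>0$ and take $r$ from Lemma 5. The pairs on an escape path from an edge of $\mathcal C$ form a directed path in $\mathcal C^\uparrow$. So an $r$-tame edge of $\mathcal C$ reaches only vertices within distance $2r$. Also, a directed path of $\mathcal P$ through an $r$-tame edge traces a non-backtracking walk in a tree, and hence an alternating path. Let $x$ be a core vector with $x(\mathcal S)=W$. Its coordinates are at most $1$.

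**Case 1: $c\le\mathrm e$, or $c>\mathrm e$ and $|K|$ is odd.** We first show that only $o_P(m)$ essential edges lie outside $\mathcal F$. For $c\le\mathrm e$, they all carry a label $*$, so Lemma 4 applies. For $c>\mathrm e$, Lemma 6(a) handles the edges of $R$. By Lemma 2(a), an essential edge of $\mathcal C$ reaches only bad vertices or vertices of $R\setminus K$. By Lemma 6 and (F1), this leaves $o_P(m)$ essential $r$-tame edges in $\mathcal C$, and $\varepsilon$ is arbitrary. Thus

$$U=|\mathcal F|+o_P(m).$$

Let $x'$ be the restriction of $x$ to the $r$-tame edges of $\mathcal F$, so that $x'(\mathcal S)\ge W-\varepsilon m-o_P(m)$. Give both orientations of an edge $f$ the weight $x'_f$. By Lemma 1, every directed path of $\mathcal D_0$ has weight at most $1$. Dilworth's theorem gives $2x'(\mathcal S)\le\operatorname{width}(\mathcal D_0)$. Letting $\varepsilon\to0$ and using Lemma 3,

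$$2W=\operatorname{width}(\mathcal D_0)+o_P(m).$$

**Case 2: $c>\mathrm e$ and $|K|$ is even.** By (F3), we may assume that $K$ has a perfect matching. Then an inessential edge of $\mathcal C$ must reach $R\setminus K$. As above, there are $o_P(m)$ such edges. Hence

$$U=|\mathcal F|+|\mathcal C|+o_P(m),$$

and Lemma 3 gives $2W\ge\operatorname{width}(\mathcal D_1)-o_P(m)$.

For the upper bound, call an escape path *heavy* if it ends in $K$, has at most $r$ pairs, and has $x$-weight greater than $1/2$. Take a maximal family of vertex-disjoint heavy paths.

Suppose two of them end at $z$ and $z'$, and $K-z-z'$ has a perfect matching. Use that matching in place of $M\cap K$, and switch along both paths. This gives a matching of size $\nu(G)-1$ that avoids all their pairs, contradicting (1). So any two endpoints form a bad set. By Lemma 6(b), the family has $o_P(m)$ members.

Let $x'$ be the restriction of $x$ to the $r$-tame edges at distance more than $2r$ from this family and from $R\setminus K$. By Lemma 6(a) and (F1), $x'(\mathcal S)\ge W-\varepsilon m-o_P(m)$.

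Every directed path in $\mathcal C^\uparrow$ has $x'$-weight at most $1/2$. Otherwise, start it at its first edge of positive weight and extend it to an escape path. By the choice of $x'$, this path is heavy and disjoint from the family, contradicting maximality. By reversal, the same bound holds in $\mathcal C^\downarrow$.

A directed path of $\mathcal P^+$ either lies in $\mathcal P$ or consists of a path in $\mathcal C^\uparrow$ followed by one in $\mathcal C^\downarrow$. In both cases its $x'$-weight is at most $1$. Dilworth's theorem and (2) give $2x'(\mathcal S)\le\operatorname{width}(\mathcal D_1)$. Therefore

$$2W=\operatorname{width}(\mathcal D_1)+o_P(m).$$

**Conclusion.** Lemma 5 and Proposition 1 give $\operatorname{width}(\mathcal D_j)=\Phi(\lambda_j)m/c+o_P(m)$, which proves the formula for $W$. The formula for $U$ follows from $|\mathcal D_0|=2|\mathcal F|$ and $|\mathcal D_1|=2|\mathcal F|+|\mathcal C|$. For $c>\mathrm e$, Lemma 6(c) gives the probabilities. The strict inequalities follow from $a^2<ab<1$ and the monotonicity of $\Phi$. ∎

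**Remark 1.** We have $\Phi(\Lambda)<\Lambda\le2\Lambda-a^2$. So for every fixed $c>0$, whp the VCG revenue falls short of every core revenue by a constant fraction of the block.

A single entrant can move the market from one state to the other.

**Corollary 1.** *Fix $c>\mathrm e$ and add one uniformly random new edge to $G(m,c/m)$. With probability at least $k\,\mathrm e^{-c}-o(1)$, the validator's smallest core revenue falls by*

$$\frac{\Phi(ab)-\Phi(a^2)}{2c}\,m+o(m).$$

*The same probability bound holds for a rise of this size.*

*Proof.* Suppose the new edge joins an isolated vertex to some $z\in K$. After the old pairs, leaf removal deletes these two vertices and starts a cascade at each neighbor of $z$ in $K$. As in Lemma 6(a), for all but $o_P(m)$ choices of $z$, the cascades delete only pairs and create no isolated vertex or cycle component. The parity of $|K|$ then flips.

Given $G$, this has probability $2k\,\mathrm e^{-c}+o_P(1)$, and each initial parity has probability $1/2+o(1)$. Proposition 2 applies to both graphs, since their laws differ by $o(1)$ in total variation. The block value changes by at most $1$. ∎

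### 4.4 When the Validator Takes Everything

Parity still matters when each pool attracts logarithmically many searchers.

**Proposition 3.** *Let $p=\gamma\log m/m$ for a fixed $\gamma>0$. The probability that every core allocation gives the whole block to the validator tends to $0$ if $\gamma<1/2$, to $1/2$ if $1/2<\gamma<1$, and to $1$ if $\gamma>1$.*

*Proof.* The event in question is $U=0$. For $\gamma<1/2$, the second moment method shows that whp $G$ has an isolated edge, which is essential.

Let $\gamma>1/2$. The expected number of paths of length between one and four that join two vertices of degree at most two is $O(m^{1-2\gamma}\log^6m)=o(1)$. So whp leaf removal deletes only the original leaves and their neighbors. Indeed, any other vertex loses at most one neighbor, and only if its degree is at least three. Then $I$ consists of the $X$ isolated vertices of $G$, every pair lies in $\mathcal C$, and $|R|\equiv m-X\pmod 2$.

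Whp the residue has $(1-o(1))m$ vertices and average degree $(\gamma+o(1))\log m$. Bollobás, Fenner and Frieze [4] show that a uniform $n$-vertex graph of minimum degree at least two is Hamiltonian whp if its average degree is at least $(1/3+\varepsilon)\log n$. By the uniformity in (F2), $R$ is Hamiltonian whp.

So no edge of $R$ is essential. If $|R|$ is odd, each vertex of $R$ is missed by some maximum matching, and $U=0$ by Lemma 2(a). If $|R|$ is even, every pair is essential. For $\gamma>1$, whp there are no leaves, and $U=0$. For $1/2<\gamma<1$, whp there are leaves, and it remains to show that $X$ is odd with probability tending to $1/2$.

Let $Y$ count the leaves whose neighbor is not a leaf. Joining an isolated vertex to a non-isolated one gives

$$\mathbb E[Y\,\mathbf 1_{X\text{ odd}}]=\frac p{1-p}\,\mathbb E[X(m-X)\,\mathbf 1_{X\text{ even}}],$$

and the same with the parities exchanged. The standard second moment estimates for degree counts give $X/\mathbb EX\to1$ and $Y/\mathbb EY\to1$ in $L^1$, with $\mathbb EX=o(m)$. We conclude as in Lemma 6(c). ∎

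## 5 Conclusion

For random unit-value bundles that each use two pools, we have found the limit laws of the validator's smallest core revenue and of its VCG revenue at every fixed density $c$. Up to $c=\mathrm e$, the density determines the validator's share. Beyond it, the share also depends on a parity that a single searcher can change.

The argument relies on equal values, which let a change in the block travel along a long alternating path at no cost. We make no claim about unequal values or about bundles with three or more pools. It would be interesting to know how much dispersion in values is needed to restore a law of large numbers.
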